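\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\og}{\overline\gamma}
\newcommand{\ug}{\underline\gamma}

\begin{document}

\title[Monotone likelihood ratio of the Pickands process]{Monotone likelihood ratio of the Pickands process and exact inference on the shape of a tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Pickands process records a stretch of order statistics up to location and scale. We prove that its laws under generalized Pareto sampling have a monotone likelihood ratio, for all real indices and every number of observations. Hence the generalized Pareto distributions are exactly least favourable among all distributions whose local extreme value index obeys a one-sided bound. This gives the minimax tests between such nonparametric classes at every sample size. It also shows that one-sided convex risks attainable in the parametric model remain attainable on these classes. The maximum likelihood estimator is monotone too, so its law lies between two parametric laws, with no remainder term. Finally, we construct simultaneous confidence bounds for the local index, valid for every continuous distribution and every sample size, and we show that their asymptotic width has the optimal constant.
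\end{abstract}

\maketitle

\section{Introduction}

\noindent Suppose that $X_1,\dots,X_n$ are drawn independently from a continuous distribution function $F$, and write $Y_r$ for the $r$th largest of them. The Pickands process based at rank $j$ is
\[
P_n(s)=\frac1{\log(1/s)}\log\frac{Y_j-Y_{[j/s]}}{Y_{[j/s]}-Y_{[j/s^2]}},
\]
for those $s\in(0,1)$ at which the three ranks are distinct and at most $n$. Its value at $1/2$ is the estimator of Pickands \cite{pickands}. Fall and Lo \cite{fall} obtain a Gaussian limit for $P_n$ when the auxiliary functions in the Karamata representation of the tail are $o(j^{-1/2})$. They ask which integral $\int P_n\,dm$ has the least variance, and they examine the modulus of continuity. Three questions lie behind this programme. What is the best use of the process? How much is lost because $F$ is not exactly generalized Pareto? Which oscillations of the process reflect the tail rather than noise?

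\bigskip
\noindent The usual answers are asymptotic. Drees \cite{drees95} and Segers \cite{segers} optimize weighted Pickands estimators, Smith \cite{smith} and Drees, Ferreira and de Haan \cite{dfh} treat maximum likelihood, and Drees \cite{drees01} gives asymptotic minimax bounds. For heavy tails, Boucheron and Thomas \cite{bt} and Bobbia, Dombry and Varron \cite{bdv} prove finite-sample inequalities. Here we answer the first two questions exactly, at every sample size, for one-sided criteria, and we optimize over all functions of the order statistics involved. The key is a monotonicity property of the likelihood (Theorem \ref{mlr}). Section 5 uses it to answer the third question.

\bigskip
\noindent Several ingredients are known. The comparison of samples in Lemma \ref{comp} belongs to the theory of the convex and star orders of van Zwet \cite{zwet} and Barlow and Proschan \cite{bp}. It makes tests based on simple monotone statistics valid, as in \cite{akp} for Greenwood's statistic, but it says nothing about optimality. The invariant likelihood is that of M\"uller and Wang \cite{mw}; Ji, Liu, Wang and Xing \cite{ji} compare a test based on it with the Pickands test. For the pair of indices $(-1,0)$, with no top observation omitted, the likelihood ratio is a function of the mean/max statistic of \cite{rs}, and its monotonicity is evident. To our knowledge, the monotonicity for arbitrary indices, its analogue for the profile likelihood, and the resulting exact optimality are new. Theorems \ref{test} and \ref{est} are modelled on the results of Huber and Strassen \cite{hs} and of Karlin and Rubin \cite{kr} for other problems.

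\section{Results}

\noindent Put
\[
Q(t)=F^{-1}(1-e^{-t}),\qquad Q_g(t)=\int_0^te^{gu}\,du\qquad(t>0,\ g\in\mathbb R).
\]
The generalized Pareto family $\GP(g)$ consists of the laws with $Q=\mu+\sigma Q_g$, where $\mu\in\mathbb R$ and $\sigma>0$. For $0<t_1<t_2<t_3$, consider the equation
\begin{equation}\label{root}
\frac{Q(t_3)-Q(t_2)}{Q(t_2)-Q(t_1)}=\frac{Q_g(t_3-t_2)}{Q_{-g}(t_2-t_1)}.
\end{equation}
The right side is the same ratio computed for $Q_g$. It increases strictly from $0$ to $\infty$ with $g$, so there is exactly one root. For an interval $I$, let $\ug_F(I)$ and $\og_F(I)$ be the infimum and the supremum of these roots over all triples in $I$. They may be infinite.

Thus $\og_F(I)\le g$ means that $Q\circ Q_g^{-1}$ is concave on $Q_g(I)$, and $\ug_F(I)\ge g$ means that it is convex. If $Q$ is $C^2$ with $Q'>0$, the two numbers are the infimum and the supremum over $I$ of the \emph{local index}
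\[
\gamma_F(t)=\frac{Q''(t)}{Q'(t)}=\Big(\frac{1-F}{F'}\Big)'(Q(t)).
\]
The von Mises condition for extreme value index $\gamma$ is $\gamma_F(t)\to\gamma$, and $\gamma_F-\gamma$ then plays the part of the Karamata function $b$ in \cite{fall}. We shall work with the classes of lighter and heavier tails
\[
\mathcal L_g=\{F:\og_F((0,\infty))\le g\},\qquad
\mathcal H_g=\{F:\ug_F((0,\infty))\ge g\}.
\]
Both contain $\GP(g)$ and are infinite-dimensional. For instance, $\mathcal L_0$ consists of the continuous laws with increasing failure rate.

\bigskip
\noindent Fix a \emph{window} of ranks $(j,k)$, with $1\le j<k\le n$ and $m=k-j\ge2$. The choice $j=1$ gives the $k$ largest observations. Set
\[
x_r=\frac{Y_r-Y_k}{Y_j-Y_k}\quad(j\le r<k),\qquad
\rho_r=\log\frac{x_{r-1}}{x_r}\quad(j<r<k).
\]
The coordinates $\rho\in(0,\infty)^{m-1}$ were used by Matthys and Beirlant \cite{mb}. They determine $(Y_j,\dots,Y_k)$ up to location and scale. For $j\ge2$ and $m\ge3$, observing $\rho$ is the same as observing $P_n$ on $[\sqrt{j/k},1)$. Indeed, the values at $s=j/(j+1)$ and at $s=\sqrt{j/r}$, $j+3\le r\le k$, give successively all the ratios $(Y_j-Y_r)/(Y_j-Y_{j+1})$. A function of $\rho$ is called \emph{increasing} if it is nondecreasing in each coordinate.

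For $\tau>0$ with $1+g\tau>0$, let
\begin{equation}\label{lik}
\ell(g,\tau)=\frac{(k-1)!}{(j-1)!}\,\tau^m(1+g\tau)^{-(j-1)/g}\prod_{r=j}^{k-1}(1+g\tau x_r)^{-1-1/g},
\end{equation}
read by continuity at $g=0$, and define
\[
f_g(\rho)=\int\ell(g,\tau)\,\frac{d\tau}\tau,\qquad
p_g(\rho)=\sup_\tau\ell(g,\tau).
\]
Under $\GP(g)$, the vector $(x_{j+1},\dots,x_{k-1})$ has density $f_g>0$. We write $\PP_g$ and $\EE_g$ for the corresponding law of $\rho$ and its expectation. Up to a factor free of $g$, the function $p_g$ is the usual profile likelihood of the excesses over $Y_k$, with the top $j-1$ of them censored.

\begin{theorem}\label{mlr}
For every window and all real $g<g'$, the ratio $f_{g'}/f_g$ is increasing. If $g>-1$, the ratio $p_{g'}/p_g$ is increasing as well.
\end{theorem}

\noindent Fix $g_0\in\mathbb R$, $\alpha\in(0,1)$ and a probability measure $\Pi$ on $(g_0,\infty)$. Let $\varphi^*$ be the Neyman--Pearson test of size $\alpha$ under $\PP_{g_0}$ which rejects for large values of
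\begin{equation}\label{Lam}
\Lambda=\frac1{f_{g_0}}\int f_g\,\Pi(dg).
\end{equation}

\begin{theorem}\label{test}
We have $\sup_{F\in\mathcal L_{g_0}}\EE_F\varphi^*=\alpha$, and $\inf_{F\in\mathcal H_g}\EE_F\varphi^*=\EE_g\varphi^*$ for every $g$. Any test $\varphi(Y_j,\dots,Y_k)$ which has level $\alpha$ merely on $\GP(g_0)$ satisfies
\[
\int\inf_{F\in\mathcal H_g}\EE_F\varphi\ \Pi(dg)\le\int\EE_g\varphi^*\,\Pi(dg).
\]
In particular, for $g_0<g_1$, the test based on $f_{g_1}/f_{g_0}$ has the largest minimum power on $\mathcal H_{g_1}$ among all tests of $\mathcal L_{g_0}$ at level $\alpha$ based on the window.
\end{theorem}

\noindent For estimation, too, nothing is lost on leaving the parametric model.

\begin{theorem}\label{est}
Let $S(Y_j,\dots,Y_k)$ be any estimator and $K$ a compact interval. There is an increasing estimator $S^*(\rho)$ with the following property. For every $g\in K$ and every convex $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$,
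\begin{align*}
\sup_{F\in\mathcal L_g}\EE_F\,\psi\big((S^*-g)_+\big)&\le\sup_{F\in\GP(g)}\EE_F\,\psi\big((S-g)_+\big),\\
\sup_{F\in\mathcal H_g}\EE_F\,\psi\big((g-S^*)_+\big)&\le\sup_{F\in\GP(g)}\EE_F\,\psi\big((g-S)_+\big).
\end{align*}
\end{theorem}

\noindent Only the part of $F$ covered by the window matters. Suppose that the bounds on the local index are assumed only on $(t_0,\infty)$, where $e^{-t_0}=ck/n$ and $c>1$. By Lemma \ref{comp} below, the error probabilities of $\varphi^*$ then grow by at most $\PP(\mathrm{Bin}(n,ck/n)<k)\le e^{-k(c-1-\log c)}$.

\section{Proof of the results}

\noindent Let $T_r=-\log(1-F(Y_r))$ and $T_{n+1}=0$, so that $Y_r=Q(T_r)$ almost surely. By R\'enyi's representation, the variables $E_r=r(T_r-T_{r+1})$ are independent standard exponentials. Denote by $\rho^g$ the vector $\rho$ computed from $Q_g(T_j),\dots,Q_g(T_k)$. Since
\[
Q_g(T_r)-Q_g(T_k)=e^{gT_k}Q_g(T_r-T_k),
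\]
it depends only on $E_j,\dots,E_{k-1}$ and is independent of $T_k$. The differences $T_r-T_k$, $r<k$, are distributed as $k-1$ ordered standard exponentials. The substitution $Q_g(T_r-T_k)=\tau x_r$, whose Jacobian is $\tau^{m-1}$, gives the density $f_g$ announced above.

\begin{lemma}\label{comp}
Almost surely, for all $g$, we have $\rho\le\rho^g$ coordinatewise if $\og_F([T_k,T_j])\le g$, and $\rho\ge\rho^g$ if $\ug_F([T_k,T_j])\ge g$.
\end{lemma}

\begin{proof}
The quantity $e^{\rho_r}-1=(Y_{r-1}-Y_r)/(Y_r-Y_k)$ is the left side of \eqref{root} at the triple $(T_k,T_r,T_{r-1})$, and $e^{\rho^g_r}-1$ is the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mlr}]
Fix $\rho$ and $j<r<k$. We show that
\[
D(g)=\frac{\partial}{\partial\rho_r}\log f_g
\]
is nondecreasing in $g$. For $\theta>-1$ and $j\le l<k$, put
\[
A_l(\theta)=\sum_{i=l}^{k-1}\frac{x_i}{1+\theta x_i},\qquad
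H(\theta)=(j-1)\log(1+\theta)+\sum_{i=j}^{k-1}\log(1+\theta x_i).
\]
Write $\theta=g\tau$, and let $\langle\cdot\rangle_g$ denote the mean under the probability measure $\ell(g,\tau)\,d\tau/(\tau f_g)$. Since $\partial/\partial\rho_r=-\sum_{i\ge r}x_i\,\partial/\partial x_i$, we get
\begin{equation}\label{score}
D(g)=(1+g)\,\langle\tau A_r(\theta)\rangle_g .
\end{equation}
To justify differentiation under the integral, note that for $g<0$ the only possibly singular factor is $(1+g\tau)^{-1-j/g}$, which is integrable and free of $x$. For $g\ge0$, the function $\ell$ and its derivative decay at least like a negative power of $\tau$, locally uniformly in $x$.

\medskip
\emph{Step 1: two monotonicity facts.} Let $\mu_g$ be the law of $\theta$ under $\langle\cdot\rangle_g$. It is carried by $(-1,0)$, $\{0\}$ or $(0,\infty)$, according to the sign of $g$. For $g\ne0$ its density is proportional to
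\[
|\theta|^{m-1}\prod_{i=j}^{k-1}(1+\theta x_i)^{-1}\,e^{-H(\theta)/g}.
\]
The function $H$ is increasing, and $-1/g$ increases on each half-line. So if $g<g'$ have the same sign, $d\mu_{g'}/d\mu_g$ is an increasing function of $\theta$. If their signs differ, the supports are ordered. Hence $\mu_g$ is stochastically increasing in $g\in\mathbb R$.

Next, $(1+\theta x_l)/(1+\theta x_i)$ increases with $\theta$ when $x_i<x_l$. Each term of $A_r$ therefore grows relative to each term of $A_j-A_r$. It follows that
\[
R_r(\theta)=A_r(\theta)/A_j(\theta)\in(0,1)
\]
is nondecreasing in $\theta$. This holds for every $j<r<k$.

\medskip
\emph{Step 2: $g\le-1$.} Here \eqref{score} reads
\[
D(g)=-(1+1/g)\int|\theta|A_r(\theta)\,\mu_g(d\theta).
\]
On $(-1,0)$ the integrand is positive and decreasing, and it is bounded because $x_r<1$. By Step 1 the integral is nonincreasing in $g$. So is the nonnegative factor $1+1/g$. Thus $D$ is nondecreasing on $(-\infty,-1]$, and $D(-1)=0$.

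\medskip
\emph{Step 3: $g>-1$.} Now $\ell(g,\cdot)$ vanishes at both ends of its domain, and
\begin{equation}\label{scale}
\tau\,\frac{\partial}{\partial\tau}\log\ell=m-\tau\Big\{(1+g)A_j(\theta)+\frac{j-1}{1+\theta}\Big\}.
\end{equation}
The derivative $\partial\ell/\partial\tau$ is integrable, since $-2-j/g>-1$ when $-1<g<0$. The right side of \eqref{scale} therefore has mean zero. Also $1/(1+\theta)=A_j(1-R_{j+1})$, because $x_j=1$.

Let $\nu_g$ be the law of $\theta$ after $\langle\cdot\rangle_g$ is reweighted by $\tau A_j(\theta)$ and normalized. Dividing \eqref{score} by the expression for $m$ given by the mean of \eqref{scale}, we find
\begin{equation}\label{key}
D(g)=m\,\frac{\int R_r\,d\nu_g}{1+\dfrac{j-1}{1+g}\displaystyle\int(1-R_{j+1})\,d\nu_g}.
\end{equation}
For $g\neq0$ the weight is proportional to $|\theta|A_j(\theta)$, which does not involve $g$. The argument of Step 1 thus shows that $\nu_g$ is stochastically increasing too. So the numerator in \eqref{key} is positive and nondecreasing in $g$, while the denominator is positive and nonincreasing. With Step 2, this proves that $D$ is nondecreasing on $\mathbb R$.

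\medskip
\emph{Step 4: the profile likelihood.} For $g>-1$, the right side of \eqref{scale} has a negative derivative in $\tau$. Hence $\ell(g,\cdot)$ has a unique maximizer $\tau_g$, which depends smoothly on $(g,\rho)$. At this point \eqref{scale} vanishes, and
\[
\frac{\partial}{\partial\rho_r}\log p_g=(1+g)\tau_gA_r(\theta_g),\qquad\theta_g=g\tau_g .
\]
This derivative is therefore given by \eqref{key}, with $\nu_g$ replaced by the point mass at $\theta_g$. It remains to see that $\theta_g$ increases with $g$. Multiplying the likelihood equation by $g$ and rearranging gives
\[
(1+g)\sum_{i=j}^{k-1}\frac1{1+\theta_gx_i}=m+(j-1)\frac{\theta_g}{1+\theta_g}.
\]
The left side increases with $g$ and decreases with $\theta_g$, whereas the right side is nondecreasing in $\theta_g$. The claim follows.
\end{proof}

\noindent The next lemma is the Hunt--Stein theorem (see \cite{lr}) in the form that we need.

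\begin{lemma}\label{hs}
Let $S(Y_j,\dots,Y_k)$ take values in a compact interval $K$. There is a $K$-valued statistic $\bar S(\rho)$ such that
\[
\EE_g\chi(\bar S)\le\sup_{F\in\GP(g)}\EE_F\chi(S)
\]
for all $g\in\mathbb R$ and all convex $\chi:\mathbb R\to\mathbb R$.
\end{lemma}

\begin{proof}
Work in $L^\infty$ of Lebesgue measure on ordered $(m+1)$-tuples. Let $\mathcal C$ be the set of $K$-valued $S'$ for which $\EE_F\chi(S')$ is at most the supremum above, for all $g$, all convex $\chi$ and all $F\in\GP(g)$. This set is convex and contains $S$. Weak* convergence implies weak convergence in $L^2(\PP_F)$, for which $S'\mapsto\EE_F\chi(S')$ is lower semicontinuous. So $\mathcal C$ is weak* compact.

Translations and dilations of the data act on $\mathcal C$ by weak* continuous affine maps. By the Markov--Kakutani theorem, the points fixed by all translations form a nonempty compact convex set. Dilations preserve this set, so a second application gives a point fixed by the whole affine group. In the coordinates $(Y_k,Y_j-Y_k,\rho)$, Fubini's theorem shows that it is almost everywhere equal to a function of $\rho$.
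\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
By Theorem \ref{mlr}, $\Lambda$ is increasing, and hence so is $\varphi^*$. Lemma \ref{comp} gives the first two assertions. Now apply Lemma \ref{hs} to $\varphi$, with $\chi(a)=\pm a$. We obtain a test $\bar\varphi(\rho)$ such that $\EE_{g_0}\bar\varphi\le\alpha$ and
\[
\EE_g\bar\varphi\ge\inf_{F\in\GP(g)}\EE_F\varphi\ge\inf_{F\in\mathcal H_g}\EE_F\varphi
\]
for every $g$. The Neyman--Pearson lemma gives $\int\EE_g\bar\varphi\,\Pi(dg)\le\int\EE_g\varphi^*\,\Pi(dg)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
Projecting $S$ on $K$ increases none of the losses. By Lemma \ref{hs}, we may then assume that $S$ is a $K$-valued function of $\rho$. Call $(g,\chi)$ a criterion if $g\in K$ and $\chi(a)$ is $\psi((a-g)_+)$ or $\psi((g-a)_+)$. By Lemma \ref{comp}, it suffices to find an increasing $S^*$ such that
\begin{equation}\label{dom}
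\EE_g\chi(S^*)\le\EE_g\chi(S)\quad\text{for every criterion }(g,\chi).
\end{equation}
Let $\mathcal M\subset L^2(\PP_0)$ be the set of increasing Borel functions with values in $K$. It is convex and bounded. It is closed, since an upper limit of increasing functions is increasing. Hence it is weakly compact. All the $\PP_g$ are equivalent, so each map $S'\mapsto\EE_g\chi(S')$ is convex and continuous on $\mathcal M$, and thus weakly lower semicontinuous. By compactness, it is enough to obtain \eqref{dom} for finitely many criteria $(g_i,\chi_i)$.

Given a probability vector $(\omega_i)$, consider the convex function of $a$
\[
\Phi(a,\rho)=\sum_i\omega_if_{g_i}(\rho)\chi_i(a).
\]
Let primes denote right derivatives in $a$. If $\chi_i'(a)>0$ then $g_i\le a$, and if $\chi_i'(a)<0$ then $g_i>a$. By Theorem \ref{mlr}, every term of
\[
\frac{\Phi'(a,\rho)}{f_a(\rho)}=\sum_i\omega_i\chi_i'(a)\frac{f_{g_i}(\rho)}{f_a(\rho)}
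\]
is therefore nonincreasing in $\rho$. Let $S_\omega(\rho)$ be the smallest minimizer of $\Phi(\cdot,\rho)$ on $K$. For $a\in K$ with $a<\max K$, we have $S_\omega(\rho)\le a$ exactly when $\Phi'(a,\rho)\ge0$. Hence $S_\omega\in\mathcal M$. Integrating $\Phi(S_\omega,\rho)\le\Phi(S,\rho)$ over $x$ gives
\[
\sum_i\omega_i\big\{\EE_{g_i}\chi_i(S_\omega)-\EE_{g_i}\chi_i(S)\big\}\le0 .
\]
Sion's minimax theorem allows us to exchange the maximum over $\omega$ and the minimum over $\mathcal M$. This yields one $S^*\in\mathcal M$ for which all the differences are nonpositive.
\end{proof}

\section{Applications}

\noindent We first consider the estimator most used in practice. Fix a compact interval $K\subset(-1,\infty)$, and let $\hat\gamma$ be the largest global maximizer of $g\mapsto p_g(\rho)$ on $K$.

\begin{theorem}\label{mle}
The maximum likelihood estimator $\hat\gamma$ is increasing. Let $F$ be any continuous distribution function, and put $g_-=\ug_F([T_k,\infty))$ and $g_+=\og_F([T_k,\infty))$. Then, for every $z$,
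\[
\PP_{g_-}(\hat\gamma>z)\le\PP_F(\hat\gamma>z\mid T_k)\le\PP_{g_+}(\hat\gamma>z),
\]
each inequality holding whenever the index in it is finite.
\end{theorem}

\begin{proof}
Let $\rho\le\rho'$, $a=\hat\gamma(\rho)$ and $a'=\hat\gamma(\rho')$. If $a'<a$, Theorem \ref{mlr} gives $p_a(\rho')/p_{a'}(\rho')\ge p_a(\rho)/p_{a'}(\rho)\ge1$. Then $a$ is a larger maximizer at $\rho'$, a contradiction. The inequalities follow from Lemma \ref{comp}, because $g_\pm$ are functions of $T_k$, which is independent of $E_j,\dots,E_{k-1}$.
\end{proof}

\noindent For example, let $c(g)$ be the $(1-\alpha)$-quantile of $\hat\gamma$ under $\PP_g$. Then $\inf\{g:\hat\gamma\le c(g)\}$ is a lower confidence bound for $g_+$ at level $1-\alpha$, whatever $F$, $n$ and $k$ may be.

\bigskip
\noindent The threshold is usually chosen after looking at the data; see the review \cite{bd}. With the critical value $1/\alpha$, the statistic \eqref{Lam} tolerates any such choice. Fix $j$, and write $\Lambda_k$ for this statistic on the window $(j,k)$.

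\begin{theorem}\label{ville}
For every continuous $F$,
\[
\PP_F\big(\text{there is }k\text{ with }\og_F([T_k,T_j])\le g_0\text{ and }\Lambda_k\ge1/\alpha\big)\le\alpha .
\]
\end{theorem}

\begin{proof}
On this event, Theorem \ref{mlr} and Lemma \ref{comp} give $\Lambda_k(\rho^{g_0})\ge1/\alpha$ for some $k$. The vector $\rho$ of the window $(j,k)$ is a function of that of $(j,k+1)$. Hence the likelihood ratios $\Lambda_k(\rho^{g_0})$ form a nonnegative martingale of mean one, as in Lai's construction of invariant confidence sequences \cite{lai}. The maximal inequality completes the proof.
\end{proof}

\section{Continuity modulus and simultaneous bounds}

\noindent We now examine all windows at once, and ask how large a change in the local index must be before it can be told from noise. D\"umbgen and Walther \cite{dw} treat the signs of $\gamma_F+1$ and $\gamma_F$, that is, the local monotonicity of the density and of the failure rate. We need every value of the index, and windows that reach the extreme tail. We calibrate by a weighted Bonferroni inequality on a sparse family, as in \cite{wp}.

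\bigskip
\noindent To each triple of integers $W=(q,a,b)$ with $q,a\ge0$ and $b\ge1$, attach
\[
j=\lceil e^{a2^{-q}}\rceil,\qquad k=\lceil e^{(a+b)2^{-q}}\rceil,\qquad
\alpha_W=\frac{c_0\,\alpha}{(q+1)^2\,b^2\,(a+2)\log^2(a+2)},
\]
where $c_0$ makes $\sum_W\alpha_W=\alpha/4$. Keep the triples with $j+2\le k\le n$. Define the nonrandom interval $I_W=[t^-,t^+]$ by
\[
\PP(T_k<t^-)=\PP(T_j>t^+)=\alpha_W .
\]
Let $\eta=k(k-j)^{-3/2}$ and $\mathcal G_W=\eta\mathbb Z\cap[-1/\eta,1/\eta]$. Declare $g\in\mathcal G_W$ \emph{too small} if
\begin{equation}\label{small}
f_{g+i\eta}(\rho)\ge2i^2\alpha_W^{-1}f_g(\rho)\quad\text{for some integer }i\ge1,
\end{equation}
and \emph{too large} if the same holds with $g-i\eta$ in place of $g+i\eta$. Let $L_W$ be the largest $g\in\mathcal G_W$ such that all grid points up to and including $g$ are too small, or $-\infty$ if there is none. Define $U_W$ symmetrically. For an interval $I\subset(0,\infty)$, put
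\[
L(I)=\sup\{L_W:I_W\subset I\},\qquad U(I)=\inf\{U_W:I_W\subset I\}.
\]

The accuracy of these bounds is governed by
\[
J(g,h)=\min\Big\{\int_0^he^{-u}v(u)^2\,du:\ v'+gv=1\Big\},\qquad0<h\le\infty .
\]
This is a quadratic problem in the single unknown $v(0)$. One finds $J(g,h)\sim h^3/12$ as $h\to0$, and $J(g,h)\uparrow J(g,\infty)=\max(1+g,-g)^{-2}$ as $h\to\infty$. Fix $\gamma\in\mathbb R$. For $I=(t,t+h)$ with $\kappa=ne^{-t}>e$, set
\begin{equation}\label{width}
\Gamma(I)=\log\frac{\log\kappa}{\min(h,1)},\qquad
\delta(I)=\sqrt{\frac{2\,\Gamma(I)}{\kappa\,J(\gamma,h)}} .
\end{equation}
For short intervals, $\delta$ contains the factor $\sqrt{2\log(1/h)}$ of L\'evy's modulus. For half-lines it equals $\max(1+\gamma,-\gamma)\sqrt{2\kappa^{-1}\log\log\kappa}$.

\begin{theorem}\label{band}
Let $0<\varepsilon<1$.

\textup{(i)} For every $n$ and every continuous $F$,
\[
\PP_F\big(L(I)\le\og_F(I)\text{ and }U(I)\ge\ug_F(I)\text{ for all }I\big)\ge1-\alpha .
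\]

\textup{(ii)} Let $I_n=(t_n,t_n+h_n)$ satisfy $ne^{-t_n}\to\infty$ and $\delta(I_n)\to0$, and let $\gamma_n\to\gamma$. If $\ug_{F_n}(I_n)\ge\gamma_n$, then
\[
\PP_{F_n}\big(L(I_n)\ge\gamma_n-(1+\varepsilon)\delta(I_n)\big)\to1 .
\]

\textup{(iii)} Let $L'(I)$ be any statistics of the whole sample such that, for every continuous $F$, with probability at least $1-\alpha$, $L'(I)\le\og_F(I)$ for all $I$. Let $h_n$ be bounded, and let $M_n\to\infty$ with $M_n^2\le n$ and $M_nh_n^3/\log(h_n^{-1}\log M_n)\to\infty$. Then there are intervals $I_n=(t_n,t_n+h_n)$ with $M_n\le ne^{-t_n}\le M_n^2$, and laws $F_n$ with constant local index $\gamma_n\to\gamma$ on $I_n$, such that
\[
\limsup_n\PP_{F_n}\big(L'(I_n)>\gamma_n-(1-\varepsilon)\delta(I_n)\big)\le\alpha .
\]
The mirror images of \textup{(ii)} and \textup{(iii)} hold for upper bounds.
\end{theorem}

\noindent These are statements about the local index. Passing to its limit requires an assumption on the unobserved tail. For example, if $\gamma_F$ is nondecreasing on $(t_0,\infty)$, then $L((t_0,\infty))$ is a finite-sample lower confidence bound for the extreme value index. Note also that (iii) covers bounded lengths, however large; we do not claim it for half-lines.

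The proof of (ii) needs no expansion of the likelihood. We compare it instead with an integrated Pickands statistic whose variance is nearly $1/(kJ)$.

\begin{lemma}\label{md}
Let $0<\varepsilon<1$. Consider a sequence of windows with $\lambda=\log(k/j)\to h\in[0,\infty)$ and $k\lambda\to\infty$, and put $\mathcal I=kJ(\gamma,\lambda)$. There are constants $C,c>0$ and statistics $\tilde\gamma(\rho)$, stochastically increasing in $g$ under $\PP_g$, such that eventually
\[
\PP_g(|\tilde\gamma-g|\ge d)\le Ce^{-(1-\varepsilon)\mathcal Id^2/2}
\qquad(|g-\gamma|\le2c,\ 0<d\le c).
\]
\end{lemma}

\begin{proof}
Put $u_0=\gamma h$. Let $v$ minimize $\int_0^1e^{-hy}v^2\,dy$ subject to $v'+u_0v=1$, and call the minimum $J_*>0$. By rescaling, $J(\gamma,\lambda)\sim J_*\lambda^3$. Minimality gives $\int_0^1e^{-(h+u_0)y}v\,dy=0$, and $e^{u_0y}v$ is strictly increasing. Therefore
\[
w(y)=-e^{u_0y}\int_0^ye^{-(h+u_0)z}v(z)\,dz
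\]
is positive on $(0,1)$ and vanishes at $0$ and $1$. It satisfies $u_0w-w'=e^{-hy}v$. Integrating $w=w(v'+u_0v)$ by parts, we get
\begin{equation}\label{dual}
\int_0^1w\,dy=J_*=\int_0^1e^{hy}(u_0w-w')^2\,dy .
\end{equation}

Fix an integer $B\geq2$. For $0\le b\le B$, let $r_b=[ke^{-b\lambda/B}]$ and $w_b=w(b/B)$, and define
\[
S=\sum_{b=1}^{B-1}w_b\log\frac{Y_{r_{b+1}}-Y_{r_b}}{Y_{r_b}-Y_{r_{b-1}}}.
\]
Put $z_b=(T_{r_b}-T_{r_{b-1}})/\lambda$. Under $\GP(g)$ we have $S=\Psi(g\lambda,z)$, where
\[
\Psi(u,z)=\sum_{b=1}^{B-1}w_b\log\frac{Q_u(z_{b+1})}{Q_{-u}(z_b)}
=\sum_{b=1}^B\big\{w_{b-1}uz_b+(w_{b-1}-w_b)\log Q_{-u}(z_b)\big\}.
\]
The first form shows that $\Psi(\cdot,z)$ is a bijection of $\mathbb R$ with positive derivative. With $\bar z=\EE z$, define $\tilde\gamma$ by $\Psi(\tilde\gamma\lambda,\bar z)=S$. It is stochastically increasing in $g$.

The $z_b$ are independent. By R\'enyi's representation,
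\[
\bar z_b\to\frac1B,\qquad k\lambda\operatorname{Var}z_b\to s_b:=\int_{(b-1)/B}^{b/B}e^{hy}\,dy .
\]
Write $\|y\|^2=\sum_by_b^2/s_b$. Evaluate the derivatives of the second form of $\Psi$ at $u=u_0$ and $z_b=1/B$, and let $B\to\infty$. Then $\partial_u\Psi\to\int w$, and $\partial_{z_b}\Psi=(u_0w-w')(b/B)+o(1)$ uniformly in $b$. By \eqref{dual},
\[
\sum_bs_b(\partial_{z_b}\Psi)^2\big/(\partial_u\Psi)^2\to1/J_* .
\]
Given $\varepsilon'>0$, fix $B$ large. The implicit function theorem and the mean value theorem give, eventually,
\begin{equation}\label{lip}
\lambda|\tilde\gamma-g|\le(1+\varepsilon')J_*^{-1/2}\|z-\bar z\|
\end{equation}
whenever $|g-\gamma|$ and $\|z-\bar z\|$ are below a small constant.

A linear form of dual norm one, applied to $z-\bar z$, is a sum $\sum c_i(E_i-1)$ with $\sum c_i^2\sim1/(k\lambda)$ and $\max|c_i|=O(1/(k\lambda))$. By Bernstein's inequality, it exceeds $y$ with probability at most $\exp\{-y^2/(2\sum c_i^2+2y\max|c_i|)\}$. A fixed finite net of such forms yields
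\[
\PP(\|z-\bar z\|\ge y)\le Ce^{-(1-\varepsilon')k\lambda y^2/2}
\]
for all $y$ below a small constant. Take $y=J_*^{1/2}\lambda d/(1+\varepsilon')$, use \eqref{lip}, and choose $\varepsilon'$ and then $c$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
(i) By Theorem \ref{mlr}, the event \eqref{small} is increasing. By Markov's inequality, its $\PP_g$-probability is at most $\sum_i\alpha_W/(2i^2)<\alpha_W$. Suppose that $L_W>\og_F(I_W)$. Then the least grid point $g\ge\og_F(I_W)$, which is nonrandom, has been declared too small. If also $[T_k,T_j]\subset I_W$, Lemma \ref{comp} shows that $\rho^g$ satisfies \eqref{small}. The same reasoning applies to $U_W$. So $W$ produces an error with probability at most $4\alpha_W$. Sum over $W$, and use the monotonicity of $\og_F(I)$ and $\ug_F(I)$ in $I$.

\medskip
(ii) Passing to a subsequence, assume that $h_n\to h\in[0,\infty]$. If $h=\infty$, replace $I_n$ by its initial part of a large fixed length. This multiplies $\delta$ by a factor arbitrarily close to one. So we may take $h<\infty$. Write $\kappa,\Gamma,\delta$ for the quantities attached to $I_n$. The hypotheses give $\Gamma\to\infty$ and $\Gamma=o(\kappa h_n^3)$. Eventually, then, $h_n\ge\kappa^{-1/3}$ and $\Gamma=O(\log\kappa)$.

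Choose $q$ with $h_n/(2\Gamma)<2^{-q}\le h_n/\Gamma$. Let $[a2^{-q},(a+b)2^{-q}]$ be the largest interval of this form inside
\[
[\log\kappa-h_n+2^{-q},\ \log\kappa-2^{-q}].
\]
For $W=(q,a,b)$ we have $k\sim\kappa$, $\log(k/j)\sim h_n$ and, eventually, $j+2\le k\le n$. Moreover $q=O(\Gamma)$, $b\le2\Gamma$ and $a\le2\Gamma h_n^{-1}\log\kappa$. Hence
\begin{equation}\label{orders}
\log(1/\alpha_W)\le(1+o(1))\Gamma,\qquad\mathcal I\delta^2\sim2\Gamma,\qquad
\eta\asymp\mathcal I^{-1/2}=o(\delta).
\end{equation}
By the binomial Chernoff bounds, $\PP(T_k\le t_n)$ and $\PP(T_j\ge t_n+h_n)$ are at most $\exp(-c'\kappa4^{-q})$, for some $c'>0$. This is eventually less than $\alpha_W$, since $\kappa4^{-q}\ge\kappa^{1/3}/(4\Gamma^2)$. Thus $I_W\subset I_n$, and $[T_k,T_j]\subset I_n$ with probability tending to one.

Let $g_1$ be the largest grid point not exceeding $\gamma_n$. The statistic $L_W$ is increasing, so by Lemma \ref{comp} it suffices to bound it below under $\PP_{g_1}$. Take $\varepsilon\le1/2$, and let $\mathcal E=\{\tilde\gamma\ge g_1-\varepsilon\delta\}$. By Lemma \ref{md}, $\PP_{g_1}(\mathcal E)\to1$.

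Consider a grid point $g=g_1-i\eta$ with $i\eta\ge(1+3\varepsilon)\delta$, and put $d_i=i\eta-\varepsilon\delta$. If $g$ is not declared too small, then $f_{g_1}<2i^2\alpha_W^{-1}f_g$. Consequently
\[
\PP_{g_1}(\mathcal E,\ g\text{ is not too small})\le2i^2\alpha_W^{-1}\PP_g(\mathcal E)
\le2Ci^2\alpha_W^{-1}e^{-(1-\varepsilon)\mathcal I\min(d_i,c)^2/2},
\]
where stochastic monotonicity is used when $d_i>c$. We sum over $i$ with the help of \eqref{orders}. The numbers $\sqrt{\mathcal I}\,d_i$ form an arithmetic progression with step of order one, whose first term is asymptotic to $(1+2\varepsilon)\sqrt{2\Gamma}$. Also $i=O(\sqrt{\mathcal I}\,d_i)$. So the terms with $d_i\le c$ contribute at most
\[
\exp\big\{\big(1-(1-\varepsilon)(1+2\varepsilon)^2+o(1)\big)\Gamma\big\}\to0 .
\]
The grid has $O(\mathcal I)$ points, so the other terms contribute $O(\mathcal I^3)\,\alpha_W^{-1}e^{-c^2\mathcal I/4}$. This also tends to zero, because $\Gamma=o(\mathcal I)$. Hence $L_W\ge\gamma_n-(1+3\varepsilon)\delta-2\eta$ with probability tending to one. As $\varepsilon$ is arbitrary, (ii) follows.

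\medskip
(iii) Place $N=[h_n^{-1}\log M_n]$ disjoint intervals $I^i=(t^i,t^i+h_n)$ in $(\log(n/M_n^2),\log(n/M_n))$. Uniformly in $i$, we have $\Gamma(I^i)\sim\log N\to\infty$ and $\delta(I^i)\to0$. Fix $i$, put $d=(1-\varepsilon)\delta(I^i)$, and let $v$ attain $J(\gamma+d,h_n)$. Rescaling shows that $|v|=O(h_n)$ and $J(\gamma+d,h_n)\sim J(\gamma,h_n)\asymp h_n^3$.

Define an increasing homeomorphism $\zeta$ of $[0,\infty)$ by $\zeta(0)=0$ and
\[
\zeta'(t)=\frac1{1-d\,v(t-t^i)}\quad\text{on }I^i,\qquad\zeta'(t)=1\quad\text{elsewhere}.
\]
Let $F^i$ be the law with $Q=Q_\gamma\circ\zeta$, and $F^0$ the law with $Q=Q_\gamma$. The local index of $F^i$ is $\gamma\zeta'+\zeta''/\zeta'$. It equals $\gamma$ on each $I^l$ with $l\ne i$. On $I^i$ it equals $(\gamma+d\,v')/(1-d\,v)=\gamma+d$.

At an observation $Q_\gamma(\zeta(E))$ from $F^i$, where $E$ is standard exponential, the logarithm of $dF^i/dF^0$ is $\zeta(E)-E-\log\zeta'(E)$. Its mean is
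\[
\EE\{\zeta'(E)-1-\log\zeta'(E)\}\sim\tfrac12d^2e^{-t^i}J(\gamma,h_n),
\]
and its second moment is $O(d^2e^{-t^i}h_n^3)$. So under $F^i$, the log-likelihood ratio $Z_i$ of the sample has mean $((1-\varepsilon)^2+o(1))\log N$ and variance $O(\log N)$. By Chebyshev's inequality, $\PP_{F^i}(Z_i>(1-\varepsilon)\log N)\to0$ uniformly in $i$.

The events
\[
\mathcal E_i=\{L'(I^i)>\gamma,\text{ and }L'(I^l)\le\gamma\text{ for all }l\ne i\}
\]
are disjoint, so one of them has $\PP_{F^0}(\mathcal E_i)\le1/N$. For this $i$, we obtain $\PP_{F^i}(\mathcal E_i)\le N^{-\varepsilon}+o(1)$. The coverage property of $L'$ under $F^i$ now gives
\[
\PP_{F^i}(L'(I^i)>\gamma)\le\alpha+\PP_{F^i}(\mathcal E_i)=\alpha+o(1).
\]
Take $I_n=I^i$, $F_n=F^i$ and $\gamma_n=\gamma+d$. For the upper bounds, reverse the inequalities in the proof of (ii), and replace $d$ by $-d$ in that of (iii).
\end{proof}

\end{document}
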